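\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\peak}{\mathrm{peak}}
\newcommand{\indpeak}{\mathrm{peak\text{-}ind}}
\newcommand{\Deltaset}{\boldsymbol{\Delta}}
\newcommand{\sym}{[\bullet]^\top}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the robust peak-to-peak gain bound\\
using $\rho$-hard integral quadratic constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of a theorem of Schwenkel, K\"ohler, M\"uller, and Allg\"ower.
The theorem states that two matrix inequalities certify a bound on the peak-to-peak gain of a discrete-time linear system that starts at rest and is in well-posed feedback with an uncertainty satisfying a $\rho$-hard integral quadratic constraint (IQC) with a terminal cost.
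We use the known device of treating the running sum in the IQC as a scalar state.
The first inequality then says that a sublevel set is invariant, and the second bounds the output on this set.
No summation of dissipation inequalities, geometric series, or loop transformation is needed, and the hypotheses and the bound are unchanged.
The same state gives short proofs of the companion results on pointwise IQCs, reachable sets, and constant polytopic parameters.
\end{abstract}

\section{Introduction}
This note simplifies the proof of the main theorem of \citet[Theorem~4]{S22}, which bounds the robust peak-to-peak gain of a discrete-time linear system by means of two matrix inequalities.
A bound of this kind limits the output at every time instant, even if the disturbance never decays.
The uncertainty is described by an integral quadratic constraint (IQC), a notion due to \citet{MR97}.
The IQC used here combines the exponential weights of \citet{LRP16} with the terminal cost of \citet{SV18}.

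Without uncertainty, there is a familiar argument in two steps \citep{ANP96}: the state cannot leave an ellipsoid, and the output is small on that ellipsoid.
With uncertainty, the dissipation inequality contains an additional term.
A $\rho$-hard IQC constrains only a weighted sum of these terms, and a single term may have either sign.
The original proof therefore works over a whole horizon.
It forms a weighted combination of all past dissipation inequalities and one output inequality, telescopes it, applies the IQC, and estimates a geometric series.
We instead add the running sum of the IQC to the quadratic storage function.
This cancels the term of unknown sign and restores the two-step argument.

\emph{Related work.}
\citet[Theorem~3]{S25a} extend the theorem to two multipliers, with a proof that follows the original one after a loop transformation.
Remark~\ref{rem:compare} compares our proof with these two.
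Our ingredients have clear precedents.
Adding the storage functions of interconnected systems goes back to \citet{W72}.
\citet{RGH19} turn the integral of an unweighted continuous-time IQC into a state, and they bound reachable sets by sublevel sets of a quadratic function plus this state.
Closest to this note is the work of \citet{S25b} on model predictive control.
Their Assumption~4 is a bound on the function that we use, up to scaling and a loop transformation, and their Theorem~1 bounds a prediction error by a scalar recursion; see also \citet[Lemma~1]{S21}.
For pointwise IQCs, where no additional state is needed, invariant sets are computed by \citet{AGF21} and \citet{KAFG23}.
We thus claim neither a new gain bound nor a new storage function.
Our contribution is a direct proof of the full theorem from one-step invariance.

\emph{Outline.}
Section~\ref{sec:setup} recalls the setting.
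Section~\ref{sec:ana} proves the gain bound and derives the results on pointwise IQCs and reachable sets from that proof.
Section~\ref{sec:param} applies the same device to parametric uncertainties, and Section~\ref{sec:exmp} gives an example that can be checked by hand.
The proofs rely on no cited result.

\emph{Notation.}
Signals are sequences of real vectors indexed by $\N=\{0,1,\dots\}$.
The Euclidean norm is $\|\cdot\|$, and $\|w\|_\peak=\sup_{k\in\N}\|w_k\|$.
The symbols $\preceq$, $\succeq$, $\succ$ refer to the semidefinite order, and $\|x\|_Q^2=x^\top Qx$ for $Q\succ0$.
We abbreviate $A^\top PA$ by $\sym PA$ and use $\diag$ for diagonal and block diagonal matrices.

\section{Setup}\label{sec:setup}
The setting is that of \citet{S22}.
A linear system $G$ with $x_0=0$ and
\begin{equation}\label{eq:G}
\begin{aligned}
x_{k+1}&=A_Gx_k+B_G^pp_k+B_G^ww_k,\\
q_k&=C_G^qx_k+D_G^{qp}p_k+D_G^{qw}w_k,\\
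z_k&=C_G^zx_k+D_G^{zp}p_k+D_G^{zw}w_k
\end{aligned}
\end{equation}
is connected through $p=\Delta(q)$ to a causal operator $\Delta$ from a set $\Deltaset$.
The loop $\Delta\star G$ is assumed to be well-posed for every $\Delta\in\Deltaset$, so each disturbance $w$ determines all signals uniquely and causally.
Its peak-to-peak gain is
\[
\|\Delta\star G\|_\indpeak=\sup_{0<\|w\|_\peak<\infty}\frac{\|z\|_\peak}{\|w\|_\peak}.
\]
The uncertainty is described with the help of a stable filter $\Psi$ with $\psi_0=0$ and
\begin{equation}\label{eq:Psi}
\begin{aligned}
\psi_{k+1}&=A_\Psi\psi_k+B_\Psi^qq_k+B_\Psi^pp_k,\\
s_k&=C_\Psi^s\psi_k+D_\Psi^{sq}q_k+D_\Psi^{sp}p_k.
\end{aligned}
\end{equation}

\begin{defn}[$\rho$-hard IQC with terminal cost]
Let $\rho\in(0,1)$, and let $M$ and $X$ be symmetric.
The operator $\Delta$ satisfies the \emph{$\rho$-hard IQC} $(\rho,\Psi,M,X)$ if, for every signal $q$ and $p=\Delta(q)$,
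\begin{equation}\label{eq:iqc}
\sum_{k=0}^t\rho^{t-k}s_k^\top Ms_k+\psi_{t+1}^\top X\psi_{t+1}\geq0\qquad\text{for all }t\in\N.
\end{equation}
It satisfies the \emph{pointwise IQC} $(\Psi,M)$ if all such signals obey $s_k^\top Ms_k\geq0$ for all $k\in\N$.
\end{defn}

\section{Robust analysis}\label{sec:ana}
We first prove the gain bound and then turn to its companions.
Eliminating $q$ from \eqref{eq:G} and \eqref{eq:Psi} gives a system $\Sigma$ with state $\chi=\left[\begin{smallmatrix}\psi\\x\end{smallmatrix}\right]$ and $\chi_0=0$.
It maps $(\chi_k,p_k,w_k)$ to $(\chi_{k+1},s_k,z_k)$ through the matrix
\[
\begin{bmatrix}
A_\Sigma&B_\Sigma^p&B_\Sigma^w\\
C_\Sigma^s&D_\Sigma^{sp}&D_\Sigma^{sw}\\
C_\Sigma^z&D_\Sigma^{zp}&D_\Sigma^{zw}
\end{bmatrix}
=
{\renewcommand{\arraystretch}{1.2}
\left[\begin{array}{cc|c|c}
A_\Psi&B_\Psi^qC_G^q&B_\Psi^p+B_\Psi^qD_G^{qp}&B_\Psi^qD_G^{qw}\\
0&A_G&B_G^p&B_G^w\\\hline
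C_\Psi^s&D_\Psi^{sq}C_G^q&D_\Psi^{sp}+D_\Psi^{sq}D_G^{qp}&D_\Psi^{sq}D_G^{qw}\\\hline
0&C_G^z&D_G^{zp}&D_G^{zw}
\end{array}\right]}.
\]
We put $\tilde X=\diag(X,0)$, so that $\chi_k^\top\tilde X\chi_k=\psi_k^\top X\psi_k$.

\begin{thm}[{\citealp[Theorem~4]{S22}}]\label{thm:main}
Let every $\Delta\in\Deltaset$ satisfy the $\rho$-hard IQC $(\rho,\Psi,M,X)$.
Suppose that a symmetric matrix $P$ and scalars $\gamma>0$ and $\mu\in[0,\gamma]$ satisfy
\begin{align}
\sym\diag(-\rho P,\,P,\,M,\,-\mu I)
\begin{bmatrix}
I&0&0\\
A_\Sigma&B_\Sigma^p&B_\Sigma^w\\
C_\Sigma^s&D_\Sigma^{sp}&D_\Sigma^{sw}\\
0&0&I
\end{bmatrix}&\preceq0,\label{eq:lmi1}\\
\sym\diag\Big(-\rho P,\,\tilde X,\,M,\,\tfrac{\rho}{\gamma(1-\rho)}I,\,-\tfrac{\rho(\gamma-\mu)}{1-\rho}I\Big)
\begin{bmatrix}
I&0&0\\
A_\Sigma&B_\Sigma^p&B_\Sigma^w\\
C_\Sigma^s&D_\Sigma^{sp}&D_\Sigma^{sw}\\
C_\Sigma^z&D_\Sigma^{zp}&D_\Sigma^{zw}\\
0&0&I
\end{bmatrix}&\preceq0.\label{eq:lmi2}
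\end{align}
Then every $\Delta\in\Deltaset$ satisfies $\|\Delta\star G\|_\indpeak\leq\gamma$.
\end{thm}

\begin{proof}
Fix $\Delta\in\Deltaset$ and a disturbance with $\bar w=\|w\|_\peak<\infty$. Define
\begin{equation}\label{eq:r}
r_0=0,\qquad r_{k+1}=\rho r_k+s_k^\top Ms_k,
\end{equation}
and $V_k=(1-\rho)(\chi_k^\top P\chi_k+r_k)$.
The sum in \eqref{eq:iqc} is $r_{t+1}$, so the IQC says that $e_k:=r_{k+1}+\psi_{k+1}^\top X\psi_{k+1}\geq0$.
Evaluated at $(\chi_k,p_k,w_k)$, the inequalities \eqref{eq:lmi1} and \eqref{eq:lmi2} read
\begin{align*}
s_k^\top Ms_k+\chi_{k+1}^\top P\chi_{k+1}-\mu\|w_k\|^2&\leq\rho\,\chi_k^\top P\chi_k,\\
s_k^\top Ms_k+\psi_{k+1}^\top X\psi_{k+1}+\tfrac{\rho}{1-\rho}\big(\tfrac1\gamma\|z_k\|^2-(\gamma-\mu)\|w_k\|^2\big)&\leq\rho\,\chi_k^\top P\chi_k.
\end{align*}
Add $\rho r_k$ to both sides of each, and multiply by $1-\rho$ and $\frac{1-\rho}{\rho}$, respectively:
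\begin{align}
V_{k+1}&\leq\rho V_k+(1-\rho)\mu\|w_k\|^2,\label{eq:step}\\
\tfrac1\gamma\|z_k\|^2+\tfrac{1-\rho}{\rho}e_k&\leq V_k+(\gamma-\mu)\|w_k\|^2.\label{eq:out}
\end{align}
By \eqref{eq:step}, $V_k\leq\mu\bar w^2$ implies $V_{k+1}\leq\mu\bar w^2$.
As $V_0=0$, this bound holds for all $k$.
Now \eqref{eq:out} and $e_k\geq0$ give $\frac1\gamma\|z_k\|^2\leq\mu\bar w^2+(\gamma-\mu)\bar w^2=\gamma\bar w^2$, that is, $\|z\|_\peak\leq\gamma\bar w$.
\end{proof}

The condition $\gamma>0$ is implicit in the original statement, since \eqref{eq:lmi2} contains $1/\gamma$.
As in that statement, none of $P$, $P-\tilde X$, $M$, and $X$ is assumed to be definite.

\begin{rem}\label{rem:compare}
The proofs of \citet[Theorem~4]{S22} and \citet[Theorem~3]{S25a} also begin by evaluating the matrix inequalities along a trajectory.
For each horizon $t$, they then combine $t+1$ inequalities, cancel the storage terms by a telescoping identity, identify the IQC in the result, and bound the remaining disturbance sum by a geometric series.
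Here, the recursion \eqref{eq:r} and a one-line induction replace these steps.
The induction uses only that a convex combination of two numbers does not exceed the larger one.
The hypotheses also separate: the bound on $V_k$ needs only \eqref{eq:lmi1} and $\mu\geq0$, while \eqref{eq:lmi2}, $\gamma\geq\mu$, and the IQC enter only at the instant at which the output is estimated.
The earlier proofs are already elementary, and unrolling \eqref{eq:step} reproduces their weights.
The simplification is that these weights never have to be chosen, matched, or summed.
\end{rem}

\begin{rem}
Invariance is exactly what \eqref{eq:lmi1} expresses.
For $c\geq0$, consider the set
\[
\mathcal S_c=\{(\chi,r)\mid(1-\rho)(\chi^\top P\chi+r)\leq\mu c^2\}.
\]
By \eqref{eq:step}, one step of $\Sigma$ and \eqref{eq:r} maps $\mathcal S_c$ into itself for every vector $p$ and every $\|w\|\leq c$.
Conversely, suppose this is true for all $c$.
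Given vectors $\chi,p,w$, take $c=\|w\|$ and choose $r$ such that equality holds in the definition of $\mathcal S_c$.
Invariance then gives \eqref{eq:step}, which is \eqref{eq:lmi1} evaluated at $(\chi,p,w)$.
\end{rem}

For pointwise IQCs, the two inequalities may use different multipliers.
In the proof, only the nonnegative term $e_k$ changes.

\begin{thm}[{\citealp[Theorem~6]{S22}}]
Let every $\Delta\in\Deltaset$ satisfy the pointwise IQCs $(\Psi,M)$ and $(\Psi,M_2)$.
Let $P=P^\top$, $\rho\in(0,1)$, $\gamma>0$, and $\mu\in[0,\gamma]$.
Suppose that \eqref{eq:lmi1} holds and that \eqref{eq:lmi2} holds with $(0,M_2)$ in place of $(\tilde X,M)$.
Then every $\Delta\in\Deltaset$ satisfies $\|\Delta\star G\|_\indpeak\leq\gamma$.
\end{thm}

\begin{proof}
Adding $\rho r_k$ as before gives \eqref{eq:step} and \eqref{eq:out}, now with $e_k=\rho r_k+s_k^\top M_2s_k$.
The first IQC and \eqref{eq:r} give $r_k\geq0$, and the second IQC then gives $e_k\geq0$.
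The bound follows from \eqref{eq:step} and \eqref{eq:out} as in Theorem~\ref{thm:main}.
\end{proof}

\begin{rem}
The two-multiplier gain bound of \citet[Theorem~3(i)]{S25a}, written without the loop transformation, follows in the same way.
In Theorem~\ref{thm:main}, assume two $\rho$-hard IQCs $(\rho,\Psi,M_i,X_i)$, $i=1,2$.
Use $M=M_1+M_2$ in \eqref{eq:lmi1}, and replace the first three diagonal blocks in \eqref{eq:lmi2} by $\rho(\tilde X_1-P)$, $\tilde X_2$, and $M_2$.
Then $r=r^{(1)}+r^{(2)}$, where $r^{(i)}$ solves \eqref{eq:r} for $M_i$, and \eqref{eq:out} holds with
\[
e_k=\rho\big(r^{(1)}_k+\psi_k^\top X_1\psi_k\big)+\big(r^{(2)}_{k+1}+\psi_{k+1}^\top X_2\psi_{k+1}\big)\geq0.
\]
\end{rem}

The bound on the reachable set needs only the invariance step and the IQC.

\begin{thm}[{\citealp[Theorem~7]{S22}}]
Let every $\Delta\in\Deltaset$ satisfy the $\rho$-hard IQC $(\rho,\Psi,M,X)$.
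Suppose that \eqref{eq:lmi1} holds with $\mu=1-\rho$ and that $P\succ\diag(X,Q)$ for some $Q\succ0$.
Then, for every $\Delta\in\Deltaset$, every bounded $w$, and every $k\in\N$,
\[
\|x_k\|_Q^2\leq\|\chi_k\|_{P-\tilde X}^2\leq\|w\|_\peak^2.
\]
\end{thm}

\begin{proof}
The first inequality follows from $P-\tilde X\succ\diag(0,Q)$.
The IQC gives $-\psi_k^\top X\psi_k\leq r_k$ for $k\geq1$, and both sides vanish for $k=0$.
The bound $V_k\leq\mu\|w\|_\peak^2$ did not use \eqref{eq:lmi2}, so $\|\chi_k\|_{P-\tilde X}^2\leq V_k/(1-\rho)\leq\|w\|_\peak^2$.
\end{proof}

\section{$\rho$-hard IQC for parametric uncertainties}\label{sec:param}
The state \eqref{eq:r} also shortens the verification of the IQC for constant parameters in a polytope, that is, for
\begin{equation}\label{eq:param}
\Delta(q)_k=\diag(\delta)q_k,\qquad\delta\in\operatorname{conv}\{\delta^1,\dots,\delta^m\}\subseteq\R^{n_q}.
\end{equation}
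Let $\Psi$ consist of two decoupled copies of a stable system $(A,B,C,D)$, the first driven by $q$ and the second by $p$.
Let $M_{22}$ and $X_{22}$ be the diagonal blocks of $M$ and $X$ that belong to the second copy.
If $(A,B,C,D)$ realizes $I_{n_q}\otimes\Phi$ for a single-input system $\Phi$, the next result is Theorem~9 of \citet{S22}.
We keep their concavity argument, which builds on \citet{VSK16}, but apply it to $p$ instead of $\delta$.
The Kronecker structure then plays no role.

\begin{thm}
Let $\Psi$ be as above and $\rho\in(0,1)$.
Suppose that symmetric matrices $M$, $X$, and $Y^1,\dots,Y^m\preceq X$ satisfy, for $j=1,\dots,m$,
\begin{align}
\sym\diag(-\rho X_{22},\,X_{22},\,M_{22})
\begin{bmatrix}I&0\\A&B\\C&D\end{bmatrix}&\preceq0,\label{eq:concave}\\
\sym\diag(-\rho Y^j,\,Y^j,\,M)
\begin{bmatrix}
I&0\\
A_\Psi&B_\Psi^q+B_\Psi^p\diag(\delta^j)\\
C_\Psi^s&D_\Psi^{sq}+D_\Psi^{sp}\diag(\delta^j)
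\end{bmatrix}&\succeq0.\label{eq:vertex}
\end{align}
Then every operator \eqref{eq:param} satisfies the $\rho$-hard IQC $(\rho,\Psi,M,X)$.
\end{thm}

\begin{proof}
Fix $t\in\N$ and drive \eqref{eq:Psi} and \eqref{eq:r} by arbitrary signals $q$ and $p$.
With $U_k=r_k+\psi_k^\top X\psi_k$, the left-hand side of \eqref{eq:iqc} is $J(q,p):=U_{t+1}$, a quadratic form in $(q,p)$.

If $q=0$, the first copy stays at rest, and \eqref{eq:concave} gives $U_{k+1}\leq\rho U_k$.
Since $U_0=0$, we get $J(0,p)\leq0$.
For any $q$, the function $p\mapsto J(q,p)$ has quadratic part $J(0,p)$ and is therefore concave.

If $p=p^j:=\diag(\delta^j)q$, then \eqref{eq:vertex} gives $U^j_{k+1}\geq\rho U^j_k$ for $U^j_k=r_k+\psi_k^\top Y^j\psi_k$.
Since $U^j_0=0$ and $X\succeq Y^j$, we get $J(q,p^j)\geq U^j_{t+1}\geq0$.
Finally, $\Delta(q)$ is a convex combination of the $p^j$, so concavity yields $J(q,\Delta(q))\geq0$.
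\end{proof}

\section{Example}\label{sec:exmp}
The following example shows that the bounds on $V_k$ and $z_k$ in the proof of Theorem~\ref{thm:main} can both be sharp.

\begin{exmp}
Let $G$ be the static system $q_k=z_k=p_k+w_k$.
Let $\Delta$ be given by $p_0=0$ and $p_k=\delta q_{k-1}$, where $|\delta|\leq\frac12$.
Choose $\psi_{k+1}=q_k$, $s_k=(q_k,p_k)$, and
\[
\rho=\tfrac12,\qquad M=\diag(\tfrac12,-1),\qquad X=-\tfrac12,\qquad P=0,\qquad\mu=1,\qquad\gamma=2.
\]
The IQC holds because $e_0=0$ and $e_k=\frac12e_{k-1}+(\frac14-\delta^2)q_{k-1}^2$ for $k\geq1$.
The quadratic forms in \eqref{eq:lmi1} and \eqref{eq:lmi2} both equal $-\frac12(p-w)^2$, so Theorem~\ref{thm:main} applies.
Here $V_k=\frac12r_k$ consists of the added state alone.
For $\delta=\frac12$ and $w_k\equiv1$, we find $z_k=2-2^{-k}\to\gamma$ and $V_{k+1}=\frac14z_k^2\to\mu$.
\end{exmp}

\section{Conclusion and outlook}
Once the running sum of a $\rho$-hard IQC is part of the storage function, the gain bound of \citet{S22} follows as in the nominal case from an invariance step and an output estimate.
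The pointwise and two-multiplier versions differ only in the nonnegative term that is dropped from the output estimate.
Whether other choices of this term lead to less conservative conditions is left for future work.

\end{document}
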